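# On the cutting-plane rank of moment relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Dash (2001) combined the semi-definite operator of Lovász and Schrijver with Gomory-Chvátal cuts in the original variables. We study the stronger procedure in which the cuts are made before projecting, so that any integral polynomial of degree at most $d$ may be rounded. For $k\ge4$ and a random $k$-CNF formula with $n$ variables and a linear number of clauses, we show that with high probability the relaxation is still non-empty after $n/C^d$ rounds, where $C$ depends only on $k$ and the clause density. This holds when each round applies all split cuts together with the semi-definite operator, starting from a Lasserre relaxation of level up to $n/C$. For fixed $d$ and unsatisfiable formulas the bound is optimal to within a constant factor, and it remains a power of $n$ for $d$ up to a small multiple of $\log n$. With other values of $C$, the same number of rounds can leave an integrality ratio of $2-\varepsilon$ for linear equations modulo 2, and a ratio bounded away from 1 for the traveling salesman problem.

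**Key words.** Cutting planes, split cuts, semi-definite programming, moment relaxations, rank, integrality ratio.

There are two general ways to strengthen a relaxation of a 0-1 problem. One can lift it, by introducing variables for products of the original ones, and one can round, by using the fact that an integral function takes integer values. Cook and Dash (2001) showed that the two together may still converge slowly. They intersected the Gomory-Chvátal closure with the operator $N_+$ of Lovász and Schrijver (1991), and proved linear lower bounds on the resulting rank for a polytope with $2^n$ inequalities and for the traveling salesman problem.

In that combination the product variables are projected away before any rounding takes place. But these variables are integral too, and rounding them is far more effective. For an integral linear function $p$, the inequality $(p-\frac12)^2\ge0$ rounds to $p^2-p\ge0$, which gives the inequalities of Boros and Hammer (1993). (See Wei, Xu, and Yu (2026) for a recent study of such quadratic cuts.) A single round of quadratic cuts also refutes every inconsistent system of three-variable equations modulo 2. These systems underlie the standard linear lower bounds for the Gomory-Chvátal and $N_+$ operators (Buresh-Oppenheim et al. (2006), Alekhnovich, Arora, and Tourlakis (2011)) and for the hierarchy of Lasserre (Grigoriev (2001), Schoenebeck (2008)). It is therefore natural to ask whether any family of formulas with short clauses stays hard when polynomials of an arbitrary fixed degree $d$ may be rounded.

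Proof systems of this kind were considered by Grigoriev, Hirsch, and Pasechnik (2002). The known rank bounds come from multiparty communication complexity; see Beame, Pitassi, and Segerlind (2007), Beame, Huynh, and Pitassi (2010), and Göös and Pitassi (2018). They use formulas built for the given $d$, having clauses with more than $d$ literals. This restriction is inherent in the method, which applies to every sound rule of inference. If the clauses have at most $d$ literals, then "the number of violated clauses is at most 0" is one inequality of degree $d$. It is obtained by additions of logarithmic depth, and for an unsatisfiable formula it has no 0-1 solution. We know of no earlier super-logarithmic rank bound in this range. Lower bounds are also known for hierarchies that supplement a convex relaxation by solving linear equations over the integers (Ciardo and Živný (2024), Chan, Ng, and Peng (2024)), but those hierarchies do not round inequalities.

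We prove that, for $k\ge4$, a random $k$-CNF formula of constant density survives $n/C^d$ rounds with high probability, simultaneously for all $d$. Each round may use all split cuts of degree $d$ and a degree-$d$ version of $N_+$. The first round may start from a Lasserre relaxation of level $n/C$. Since $\lceil n/d\rceil$ rounds refute any unsatisfiable formula, this determines the order of the rank for each fixed $d$. We also obtain integrality ratios that persist for $n/C^d$ rounds when $d\ge3$: the ratio $2-\varepsilon$ for three-variable equations modulo 2 and $8/7-\varepsilon$ for three-literal clauses, with $C$ depending on $\varepsilon$. A fixed ratio greater than 1 persists for the traveling salesman problem. The results give nothing once $C^d>n$, and our operator does not multiply a derived inequality by a square or by another derived inequality.

In the original space, rank bounds go back to an observation of Chvátal, Cook, and Hartmann (1989), used also by Cook and Dash and, for split cuts, by Cornuéjols and Li (2002). If an integral linear function is fractional at a half-integral point, then fixing one coordinate makes it integral. In the lifted space this fails, because a polynomial can have a fractional value and zero variance, and then no conditioning will move it. We construct points for which this cannot happen. The proof deforms a probabilistic solution into a signed one whose moments are algebraic integers.

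Section 1 defines the operator and gives the upper bound. Section 2 constructs the fractional points and records their basic properties. The lower bounds are proved in Section 3 and carried over to the traveling salesman problem in Section 4.

## 1 Cutting planes in moment space

We identify each real function on $\{0,1\}^n$ with its expansion in the monomials $x_S=\prod_{i\in S}x_i$, and we multiply functions pointwise. A polynomial is *integral* if its coefficients are integers or, equivalently, if its values on $\{0,1\}^n$ are integers. If $\tau$ is an assignment to some of the variables, then $1_\tau$ is the indicator function of the 0-1 vectors that extend $\tau$.

Let $\mathcal A_d$ be the space of polynomials of degree at most $d$. The *moment space* $\mathcal M_d$ consists of the linear functionals $y$ on $\mathcal A_d$ with $y(1)=1$. Its coordinates are the numbers $y(x_S)$, so $\mathcal M_1$ is the original space $R^n$.

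Let $P\subseteq[0,1]^n$ be given by linear inequalities $g\ge0$, including the bounds on the variables. For $D\ge d$, let $L_{d,D}(P)$ be the set of restrictions to $\mathcal A_d$ of those $z\in\mathcal M_{2D+1}$ that satisfy

$$z(q^2)\ge0,\qquad z(q^2g)\ge0$$

for all $q\in\mathcal A_D$ and all the given inequalities. This is the level-$D$ relaxation of Lasserre (2001), with the moments up to degree $d$ retained.

Let $K\subseteq\mathcal M_d$ be convex. We say that $y\in N_+(K)$ if $y$ has an extension $z\in\mathcal M_{2d}$ such that

(i) $z(q^2)\ge0$ for all $q\in\mathcal A_d$;

(ii) for each assignment $\tau$ to at most $d$ variables, the functional $f\mapsto z(1_\tau f)$ on $\mathcal A_d$ is a non-negative multiple of a member of $K$.

For $d=1$ this is the operator of Lovász and Schrijver. The *Gomory-Chvátal closure* of $K$ consists of the $y\in K$ with $y(p)\le\lfloor\sup_{z\in K}z(p)\rfloor$ for all integral $p\in\mathcal A_d$. It contains the *split closure* (Cook, Kannan, and Schrijver (1990)),

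$$\mathrm{Sp}(K)=\bigcap_{p}\ \mathrm{conv}\{y\in K:\ y(p)\le0\ \text{ or }\ y(p)\ge1\},$$

where $p$ again ranges over the integral members of $\mathcal A_d$. There is no bound on the coefficients of $p$. Our operator is

$$\Gamma(K)=N_+(K)\cap\mathrm{Sp}(K).$$

It preserves convexity and inclusion, and for $d=1$ it is at least as strong as the combined operator of Cook and Dash.

The operator also accounts for derivations with polynomial inequalities of degree at most $d$. Suppose we start from squares and the inequalities of $P$, and use non-negative combinations, multiplication by $x_i$ or $1-x_i$, and rounding. If the last two rules are nested at most $t$ deep, then by induction the result is valid for $\Gamma^t(L_{d,D}(P))$.

The case $d=1$ of the following upper bound is due to Bockmayr et al. (1999).

**Proposition 1.1** *If $P$ contains no 0-1 vector, then $\lceil n/d\rceil$ Gomory-Chvátal closures reduce $L_{d,D}(P)$ to the empty set.*

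**Proof:** We may replace $L_{d,D}(P)$ by the larger polytope defined by $(y(x_1),\dots,y(x_n))\in P$ and $y(1_\tau)\ge0$ for all assignments $\tau$ to at most $d$ variables. Divide the variables into $b=\lceil n/d\rceil$ blocks of size at most $d$. We claim that the $t$th closure satisfies

$$\sum_{i\le b-t}y(1_{\tau_i})<b-t$$

whenever $\tau_i$ is an assignment to block $i$ for each $i$. For $t=0$, equality would give a 0-1 vector in $P$. If the claim holds for $t$, then by compactness the sum is at most $b-t-1$ on the next closure. For each $y$ we can choose $\tau_{b-t}$ with $y(1_{\tau_{b-t}})>0$, which gives the claim for $t+1$. For $t=b$ the claim reads $0<0$. □

To see the effect of quadratic cuts, consider equations $x_a+x_b+x_c\equiv\beta\pmod 2$, each written as four clause inequalities, and let $d\ge2$ and $D\ge3$. The Lasserre conditions force $z(1_\tau)=0$ for each assignment $\tau$ forbidden by a clause. On the four solutions of an equation, $x_a+x_b+x_c-\beta$ equals $2(x_a+x_b-x_ax_b)$ if $\beta=0$ and $2x_ax_b$ if $\beta=1$. These identities therefore hold on $L_{d,D}(P)$. If the system is inconsistent, a sum of some of them reads $2y(p)=1$ with $p$ integral, and the first closure is empty.

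## 2 Basic properties of local averages

Fix integers $k\ge3$ and $Q,r\ge1$, and write $\chi_T=\prod_{i\in T}(1-2x_i)$. A *system* consists of $k$-element sets of variables $V_1,\dots,V_m$, called *scopes*, and functions $\mu_1,\dots,\mu_m$. For $J\subseteq\{1,\dots,m\}$ put $V(J)=\bigcup_{j\in J}V_j$. We require the following.

(A1) $|V(J)|\ge(k-\frac98)|J|$ whenever $|J|\le r$, and no variable lies in more than $\sqrt r$ scopes.

(A2) Each $\mu_j$ is a convex combination of functions $1\pm\chi_T$ with $T\subseteq V_j$ and $|T|\ge3$, and $Q\mu_j$ is integral.

(A3) Each $\mu_j$ vanishes on at most one assignment to $V_j$.

Condition (A3) excludes the parity example above. It is used only in Lemma 3.1.

The functional we attach to a system is the local product construction of Benabbas et al. (2012), which also underlies Kothari et al. (2017). We give the proofs, since we shall need signed weights and control of denominators.

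Put $R=r/(4k)$, and call a set $U$ of variables *small* if $|U|\le R$. A set $J$ of indices is a *$U$-core* if, for each $j\in J$, at least three variables of $V_j$ lie in $U\cup V(J\setminus\{j\})$.

**Lemma 2.1** *Every $U$-core $J$ satisfies*

$$|V(J)\setminus U|\le(k-\tfrac32)|J|.\tag{1}$$

*If $U$ is small, then among the $U$-cores with at most $r$ members there is one, denoted $\mathrm{core}(U)$, that contains all the others. It has at most $3|U|$ members.*

**Proof:** Each scope of $J$ has at most $k-3$ variables lying neither in $U$ nor in another scope of $J$. Give these weight 1 in that scope, and give its other variables weight $\frac12$. Each scope then carries weight at most $k-\frac32$, and each variable of $V(J)\setminus U$ receives weight at least 1. This proves (1).

If $|J|\le r$, then (1) and (A1) give $|J|\le\frac83|U|\le r/4$. A union of two such cores is a core with at most $r$ members, so it obeys the same bound. □

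Note that $\mathrm{core}(U)$ increases with $U$, that $\mathrm{core}(\emptyset)=\emptyset$, and that $\mathrm{core}(U)$ contains the set $I(U)=\{j:V_j\subseteq U\}$.

Let $\pi_i(0),\pi_i(1)$ be real weights with sum 1, for each variable $i$, and put

$$\langle f\rangle_\pi=\sum_{x\in\{0,1\}^n}f(x)\prod_i\pi_i(x_i).$$

We omit the subscript when all weights are $\frac12$. A function of the variables in $V_j$ is *balanced* if summing out any $k-2$ of these variables, with their weights, leaves the constant 1. By (A2), $\mu_j$ is balanced when the weights on $V_j$ are $\frac12$.

**Lemma 2.2** *Let $\nu_1,\dots,\nu_m$ be balanced for $\pi$, let $f$ depend only on a small set $U$, and let $|J|\le r$. Then*

$$\Big\langle f\prod_{j\in J}\nu_j\Big\rangle_\pi=\Big\langle f\prod_{j\in J\cap\mathrm{core}(U)}\nu_j\Big\rangle_\pi .$$

**Proof:** If $J$ is not a $U$-core, some $j\in J$ has $k-2$ variables that lie neither in $U$ nor in another scope of $J$. Summing them out removes $\nu_j$ from the product. This $j$ belongs to no $U$-core contained in $J$, so repeating the step ends at the largest $U$-core in $J$. That set is also the largest $U$-core in $J\cap\mathrm{core}(U)$. □

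Define a linear functional $\Phi$ on the polynomials of degree at most $R$ by

$$\Phi(f)=\Big\langle f\prod_{j\in\mathrm{core}(U)}\mu_j\Big\rangle\tag{2}$$

for the monomials $f=x_U$. By Lemma 2.2, (2) then holds for every $f$ that depends only on a small set $U$. Thus $\Phi(1)=1$, and $\Phi(f)\ge0$ if such an $f$ is non-negative. In particular, $\Phi(1_\tau)=0$ implies $\Phi(1_\tau x_S)=0$ whenever $\tau$ and $S$ together involve a small set of variables.

The next proof is the argument of Grigoriev (2001) and Schoenebeck (2008).

**Lemma 2.3** *If $\deg q\le R/2$, then $\Phi(q^2)\ge0$.*

**Proof:** Since $\Phi$ is affine in each $\mu_j$ separately, we may assume that $\mu_j=1+b_j\chi_{T_j}$ with $b_j=\pm1$ and $|T_j|\ge3$. Say that $J$ *represents* a small set $S$ if $|J|\le r$ and $S$ is the symmetric difference of the sets $T_j$, $j\in J$. Such a $J$ is an $S$-core, so it lies in $\mathrm{core}(S)$ and has at most $r/4$ members. It is unique, because the symmetric difference of two representations is an $\emptyset$-core with at most $r$ members. Expanding (2), we find that $\Phi(\chi_S)=\prod_{j\in J}b_j$ if $J$ represents $S$, and that $\Phi(\chi_S)=0$ if $S$ has no representation.

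For sets of size at most $R/2$, write $S\sim S'$ if $S\triangle S'$ has a representation. Taking symmetric differences of representations shows that this is an equivalence relation and that the signs multiply. The matrix $(\Phi(\chi_S\chi_{S'}))$ is therefore block diagonal, with blocks of the form $vv^T$. □

We shall condition $\Phi$ on assignments to sets of linear size. To keep track of the expansion that remains, we use a counting function of the kind introduced by Hrushovski (1993). Put

$$\omega(X)=|X|-(k-\tfrac54)|I(X)|,\qquad\omega'(X)=|X|-(k-\tfrac{11}8)|I(X)|.$$

If $|X|\le r$, then (A1) shows first that $|I(X)|<r$ and then that $(k-\frac98)|I(X)|\le|X|$. Hence

$$|X|\le8k\,\omega(X).\tag{3}$$

A set $X$ with $|X|\le r$ is *closed* if $\omega(Y)\ge\omega(X)$ for all $Y\supseteq X$ with $|Y|\le r$. It is *weakly closed* if the same holds for $\omega'$. Closed sets are weakly closed, and the empty set is closed by (3). If $|X\cup U|\le r$, then minimizing $\omega$ over the supersets of $X\cup U$ of size at most $r$ gives

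$$\text{a closed set }Y\supseteq X\cup U\ \text{ with }\ \omega(Y)\le\omega(X)+|U|.\tag{4}$$

The same statement holds for weakly closed sets and $\omega'$.

A *state* is an assignment $\rho$ to a weakly closed set $X$ such that $|X|\le R/4$ and $\Phi(1_\rho)>0$. For $\deg f\le R/2$ put

$$\Phi_\rho(f)=\Phi(1_\rho f)/\Phi(1_\rho).$$

By Lemma 2.3, $\Phi_\rho(q^2)\ge0$ when $\deg q\le R/4$, so the Cauchy-Schwarz inequality is available up to that degree. If $Y\supseteq X$ is weakly closed and $|Y|\le R/4$, then

$$\Phi_\rho=\sum_\sigma\Phi_\rho(1_\sigma)\,\Phi_\sigma,\tag{5}$$

where $\sigma$ runs over the states on $Y$ that extend $\rho$. The coefficients are positive and sum to 1. To *refine* $\rho$ to $Y$ is to draw $\sigma$ with these probabilities. Refining in two steps gives the same distribution as refining in one.

Call a function *locally valid* if it is a sum of functions $g$ of the following kind: $g$ depends only on a set $U$ with $|U|\le R/8$, and $g(x)\ge0$ whenever $\mu_j(x)>0$ for all $j\in I(U)$.

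**Lemma 2.4** *If $\rho$ is a state, $g$ is locally valid, and $\deg q\le R/8$, then $\Phi_\rho(q^2g)\ge0$.*

**Proof:** It suffices to treat one summand, depending on $U$. We have $\Phi_\rho(q^2g)=\sum_\tau g(\tau)\Phi_\rho((1_\tau q)^2)$, summed over the assignments to $U$. If $g(\tau)<0$, then $\Phi(1_\tau)=0$ by (2), and the term vanishes. The other terms are non-negative. □

The next lemma bounds the denominators of $\Phi_\rho$ independently of the number of variables that $\rho$ fixes. Put

$$\ell=8k+1,\qquad B=2^\ell Q^8.$$

**Lemma 2.5** *Let $X$ be weakly closed with $|X|\le R/4$. For $|U|\le R/2$ put $J_U=\mathrm{core}(X\cup U)\setminus I(X)$.*

*(a) We have $|J_U|\le8|U|$. If $\rho$ is a state on $X$ and $f$ depends only on $U$, then*

$$\Phi_\rho(f)=2^{|X|}\Big\langle1_\rho f\prod_{j\in J_U}\mu_j\Big\rangle.\tag{6}$$

*(b) Let $p$ be integral, of degree at most $s\le R/2$. There is a polynomial $p_X$ in the variables of $X$, of degree at most $\ell s$, such that $B^sp_X$ is integral and $\Phi_\rho(p)=p_X(\rho)$ for all states $\rho$ on $X$. In particular, $\Phi_\rho(p)\in B^{-s}Z$.*

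**Proof:** The set $J_U$ is an $(X\cup U)$-core, because the discarded scopes lie in $X$. The set $X\cup V(J_U)$ has at most $R+3kR\le r$ elements. Weak closedness and (1) now give

$$(k-\tfrac{11}8)|J_U|\le|V(J_U)\setminus X|\le|U|+(k-\tfrac32)|J_U|.$$

So $|J_U|\le8|U|$, and in particular $J_\emptyset=\emptyset$. Apply (2) to $1_\rho f$ and to $1_\rho$. The factors $\mu_j(\rho)$ with $j\in I(X)$ cancel in the quotient, leaving (6).

For (b), it suffices to treat $p=x_U$ with $|U|\le s$. Define $p_X(\rho)$ by the right side of (6), for every assignment $\rho$ to $X$. That expression involves only the at most $\ell s$ variables of $U\cup V(J_U)$. It is an average, over those of them that lie outside $X$, of multiples of $Q^{-8s}$. □

## 3 Rank of moment relaxations

Fix a system and a degree $d\ge1$. Until Theorem 3.4 we assume that

$$(k+1)\ell d\sqrt r\le R/4.\tag{7}$$

The *variance* of $p\in\mathcal A_d$ at a state $\rho$ is $\Phi_\rho(p^2)-\Phi_\rho(p)^2$. The following lemma is the main step.

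**Lemma 3.1** *If an integral polynomial $p\in\mathcal A_d$ has variance zero at a state $\rho$, then $\Phi_\rho(p)$ is an integer.*

**Proof:** Let $\rho$ be a state on $X$, put $v=\Phi_\rho(p)$, and let $J_U$ be as in Lemma 2.5. Let $\theta=(1+\sqrt5)/2$. Since $\theta(1-\theta)=-1$, both $\theta$ and $1-\theta$ are units of the ring $Z[\theta]$.

For each set $H$ of variables disjoint from $X$, define weights $\pi^H$ by giving the variables in $H$ the weights $(\theta,1-\theta)$ and all other variables the weights $(\frac12,\frac12)$. By (A3) we can choose, for each $j$, an assignment $a^j$ to $V_j$ such that $\mu_j$ is positive on all other assignments. For $i\in V_j$ let

$$\eta_{ij}(x_i)=\begin{cases}1&\text{if }x_i=a^j_i,\\ -\pi^H_i(a^j_i)/\pi^H_i(1-a^j_i)&\text{otherwise.}\end{cases}$$

This function has weighted sum zero. Put

$$\nu^H_j=\begin{cases}\mu_j&\text{if }V_j\cap H=\emptyset,\\ 1-\prod_{i\in V_j}\eta_{ij}(x_i)&\text{otherwise.}\end{cases}$$

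Each $\nu_j^H$ is balanced for $\pi^H$ and vanishes wherever $\mu_j$ does. Define a linear functional $\Psi^H$ on $\mathcal A_d$ by

$$\Psi^H(x_S)=2^{|X|}\Big\langle1_\rho\,x_S\prod_{j\in J_S}\nu^H_j\Big\rangle_{\pi^H}.\tag{8}$$

As $J_\emptyset=\emptyset$, we have $\Psi^H(1)=1$.

Suppose first that $|H|\le\ell d$. Let $J'$ index the scopes that meet $H$, and put $W=H\cup V(J')$. By (A1) and (7), $|W|\le R/4$. Consider the function

$$g=\prod_{i\in H}2\pi_i^H(x_i)\prod_{j\in J'}\frac{\nu^H_j}{\mu_j},$$

with $0/0$ read as 0. It depends only on $W$. For $|S|\le d$, the set $J_{S\cup W}$ contains $J'$, and its intersection with $\mathrm{core}(X\cup S)$ is $J_S$. By Lemma 2.2 we may replace $J_S$ by $J_{S\cup W}$ in (8). Comparison with (6) then gives $\Psi^H(x_S)=\Phi_\rho(x_Sg)$. Hence

$$\Psi^H(p)-v=\Phi_\rho\big((p-v)g\big)=0,\tag{9}$$

where the last equality follows from $\Phi_\rho((p-v)^2)=0$ and the Cauchy-Schwarz inequality.

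Now let $H$ be arbitrary. The value (8) depends on $H$ only through its intersection with $S\cup V(J_S)$, a set of size at most $\ell d$. Thus $\Psi^H(p)-v$ is a multilinear polynomial of degree at most $\ell d$ in the incidence vector of $H$. By (9) it vanishes on all sets of size at most $\ell d$. All its coefficients are therefore zero, and $\Psi^H(p)=v$ for every $H$.

Take $H$ to be the set of all variables outside $X$. Every scope indexed by $J_S$ meets $H$, so each $\nu_j^H$ in (8) has values in $Z[\theta]$. The factor $2^{|X|}$ cancels the weights on $X$, and the remaining weights lie in $Z[\theta]$. Since $p$ is integral, $v\in Z[\theta]$. But $v$ is rational by Lemma 2.5, and the rational members of $Z[\theta]$ are the integers. □

When the variance is positive, a small refinement moves the value of $p$. Indeed, suppose that an integral $p\in\mathcal A_d$ has positive variance at a state $\sigma$. Then some monomial $x_S$ of $p$ satisfies

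$$\Phi_\sigma(px_S)-\Phi_\sigma(p)\Phi_\sigma(x_S)\ne0.$$

Call such a set $S$ *active* at $\sigma$. By Lemma 2.5 the displayed number is a multiple of $B^{-2d}$. Refine $\sigma$ to a set containing $S$, obtaining a random state $\tau$, and put $\xi=\Phi_\tau(p)-\Phi_\sigma(p)$. By (5), the displayed number equals $\mathbb E[\xi\,x_S(\tau)]$. Therefore

$$\mathbb E\,\xi=0,\qquad\xi\in B^{-d}Z,\qquad\mathbb E|\xi|\ge B^{-2d}.\tag{10}$$

This already suffices for Gomory-Chvátal cuts: as long as the value of $p$ is fractional, some refinement raises it by at least $B^{-d}$. For split cuts we must account for all outcomes of the refinements, including those in which the value stays strictly between two integers. We offset these against outcomes that overshoot. The next lemma supplies the overshoot; it is an analogue of the theorem of Nisan and Szegedy (1994) that a Boolean function of low degree depends on few variables.

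Write $\mathrm{dist}(z)$ for the distance from $z$ to $[0,1]$, and put

$$A=B^{2(\ell+1)d},\qquad u=32kdA,\qquad M=B^{3d+1},\qquad\Lambda=u+duM.$$

In the next two lemmas, $p\in\mathcal A_d$ is integral, $\rho$ is a state on a closed set $X$, and

$$0<\Phi_\rho(p)<1,\qquad\omega(X)+\Lambda\le R/(64k).\tag{11}$$

By (3), every closed set $Y$ with $\omega(Y)\le\omega(X)+\Lambda$ has $|Y|\le R/8$. Also $|X|+u\le R/4$. These two bounds justify all refinements below.

**Lemma 3.2** *Assume (11). There is a closed set $X'\supseteq X$ with $\omega(X')\le\omega(X)+u$ such that, if $\sigma$ is the refinement of $\rho$ to $X'$, then either $\Phi_\sigma(p)$ is always an integer or $\mathbb E\,\mathrm{dist}(\Phi_\sigma(p))\ge B^{-u}$.*

**Proof:** We build weakly closed sets $X=Y_0\subseteq Y_1\subseteq\cdots$. Stop at $Y_i$ if $i=4A$, or if $p$ has variance zero at every state on $Y_i$ that extends $\rho$. Otherwise take a set $S$ that is active at one of these states, and choose a weakly closed $Y_{i+1}\supseteq Y_i\cup S$ with $\omega'(Y_{i+1})\le\omega'(Y_i)+d$.

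To bound the sizes, put $a=|Y_i\setminus X|$ and $e=|I(Y_i)|-|I(X)|$. By construction $a-(k-\frac{11}8)e\le id$, and $a\ge(k-\frac54)e$ because $X$ is closed. It follows that $a\le8kid\le u$.

Let $Y$ be the last set. By (4), choose a closed $X'\supseteq Y$ with $\omega(X')\le\omega(X)+u$.

Suppose that the variance is zero at all states on $Y$ extending $\rho$. The value of $p$ at each of them is an integer by Lemma 3.1. Applying (5) to the square of $p$ minus that value shows that further refinement does not change it. This is the first alternative.

Otherwise $4A$ steps were made. The values $p_{Y_i}$ taken under successive refinements form a martingale. By (10), its second moment $\Phi_\rho(p_{Y_i}^2)$ increases strictly at each step. By Lemma 2.5(b), $B^{2d}p_{Y_i}^2$ is an integral polynomial of degree at most $2\ell d$, and a second application of that lemma shows that $\Phi_\rho(p_{Y_i}^2)$ is a multiple of $1/A$. The last term of the martingale therefore has variance at least 4. So some state $\tau$ on $Y$ extending $\rho$ has $|\Phi_\tau(p)-\Phi_\rho(p)|\ge2$, and hence $\mathrm{dist}(\Phi_\tau(p))\ge1$.

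The probability of $\tau$ is the value of $\Phi_\rho$ on the indicator of an assignment to $Y\setminus X$. It is positive, so it is at least $B^{-u}$ by Lemma 2.5(b). As dist is convex, refining from $Y$ to $X'$ does not decrease its expectation. □

**Lemma 3.3** *Assume (11). Let $K$ be the convex hull of the functionals $\Phi_\sigma$, where $\sigma$ ranges over the states on closed sets $Y$ with $\omega(Y)\le\omega(X)+\Lambda$. Then*

$$\Phi_\rho\in\mathrm{conv}\{y\in K:\ y(p)\le0\ \text{ or }\ y(p)\ge1\}.$$

**Proof:** Let $\sigma_0$ be the random state given by Lemma 3.2. We define $\sigma_1,\dots,\sigma_s$, where $s=uM$, and write $Z_i=\Phi_{\sigma_i}(p)$. If $Z_i\notin(0,1)$, put $\sigma_{i+1}=\sigma_i$. If $Z_i\in(0,1)$, then Lemma 3.1 shows that some set is active at $\sigma_i$. Adjoin this set by (4), and refine $\sigma_i$ to the resulting closed set. Each step increases $\omega$ by at most $d$. Thus $\Phi_{\sigma_s}\in K$ for every outcome, and $\Phi_\rho=\mathbb E\,\Phi_{\sigma_s}$.

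Put $a_i=\Pr[0<Z_i<1]$ and $b_i=\mathbb E\,\mathrm{dist}(Z_i)$. The first sequence is non-increasing and the second is non-decreasing. We claim that

$$a_s\le b_s.\tag{12}$$

Suppose not. Then $b_i<a_i$ for all $i\le s$. In particular $a_0>0$, so $b_0\ge B^{-u}$ by Lemma 3.2. Let $\psi(z)=z(z-1)$ on $[0,1]$ and $\psi(z)=\mathrm{dist}(z)$ elsewhere. This function is convex and differentiable, and

$$-a_i/4\le\mathbb E\,\psi(Z_i)\le b_i<a_i.$$

If $z\in(0,1)$ is a multiple of $B^{-d}$, then the convex function $\xi\mapsto\psi(z+\xi)-\psi(z)-\psi'(z)\xi$ equals 0 at $\xi=0$ and $B^{-2d}$ at $\xi=\pm B^{-d}$. It is therefore at least $B^{-d}|\xi|$ for all $\xi\in B^{-d}Z$. With (10), this gives

$$\mathbb E\,\psi(Z_{i+1})-\mathbb E\,\psi(Z_i)\ge B^{-3d}a_i.$$

Summing over $M$ consecutive steps, we obtain $Ba_{i+M}\le a_{i+M}+a_i/4$, and so $a_{i+M}\le a_i/B$. Hence $a_s\le B^{-u}\le b_s$, a contradiction. This proves (12).

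If $b_s=0$, then $a_s=0$ and we are done. Otherwise write $b_s=b^-+b^+$, where $b^-$ is the contribution of the outcomes with $Z_s\le0$ and $b^+$ that of the outcomes with $Z_s\ge1$. Divide the distribution of $\sigma_s$ into two parts. The left part takes the outcomes with $Z_s\le0$, together with a fraction $b^-/b_s$ of each outcome with $0<Z_s<1$. The right part takes the rest.

By (12), the integral of $Z_s$ over the left part is at most $-b^-+a_sb^-/b_s\le0$. The integral of $Z_s-1$ over the right part is at least $b^+-a_sb^+/b_s\ge0$. So the average of $\Phi_{\sigma_s}$ over either part, if that part has positive mass, is a point $y\in K$ with $y(p)\le0$ or $y(p)\ge1$. The functional $\Phi_\rho$ is a convex combination of these averages. □

Let $K_d\subseteq\mathcal M_d$ be the convex hull of the restrictions to $\mathcal A_d$ of the functionals $\Phi_\rho$, taken over all states $\rho$.

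**Theorem 3.4** *There is a constant $C_0$, depending only on $k$ and $Q$, with the following property. If a system satisfies (A1)-(A3), and $d,t\ge1$ satisfy $tC_0^d\le r$, then the restriction of $\Phi$ to $\mathcal A_d$ belongs to $\Gamma^t(K_d)$.*

**Proof:** The number $\Lambda$ is at most exponential in $d$. We can therefore choose $C_0$ so that $tC_0^d\le r$ implies both (7) and $t\Lambda\le R/(64k)$. We show by induction on $i$ that $\Phi_\rho$ restricts to a member of $\Gamma^i(K_d)$ whenever $\rho$ is a state on a closed set $X$ with

$$\omega(X)+i\Lambda\le R/(64k).$$

The theorem is the case $X=\emptyset$, $i=t$. The case $i=0$ is the definition of $K_d$. Let $i\ge1$ and put $K=\Gamma^{i-1}(K_d)$.

For membership in $N_+(K)$, take $z$ to be the restriction of $\Phi_\rho$ to $\mathcal A_{2d}$. It is non-negative on squares. Given an assignment $\tau$ to a set $U$ with $|U|\le d$, choose $Y$ by (4). By (5), the functional $f\mapsto z(1_\tau f)$ is a non-negative combination of functionals $\Phi_\sigma$ with $\sigma$ a state on $Y$. These lie in $K$ by the induction hypothesis, since $d\le\Lambda$.

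For membership in $\mathrm{Sp}(K)$, let $p\in\mathcal A_d$ be integral. If $\Phi_\rho(p)\notin(0,1)$, it is enough that $\Phi_\rho$ itself lies in $K$. Otherwise apply Lemma 3.3 and the induction hypothesis. □

We now choose the scopes at random. Fix $\Delta>0$, and draw $m=\lfloor\Delta n\rfloor$ scopes independently and uniformly. For $ks\le n$, the probability that some $s$ of them cover at most $v=\lfloor(k-\frac98)s\rfloor$ variables is at most

$$\binom ms\binom nv\Big(\frac vn\Big)^{ks}\le\big(c\,(s/n)^{1/8}\big)^s,$$

where $c$ depends only on $k$ and $\Delta$. For a small enough constant $\gamma>0$, the sum of these bounds over $1\le s\le\gamma n$ tends to zero. With probability tending to 1, each variable lies in $O(\log n)$ scopes. Thus (A1) holds with $r=\lfloor\gamma n\rfloor$, with probability tending to 1.

A *random $k$-CNF formula* has one clause on each of these scopes, with independent uniform signs. Its polytope $P\subseteq[0,1]^n$ is defined by requiring the literals of each clause to have sum at least 1.

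**Theorem 3.5** *For each $k\ge4$ and $\Delta>0$ there is a constant $C$ such that, with probability tending to 1, the polytope $P$ of a random $k$-CNF formula with $n$ variables and $\lfloor\Delta n\rfloor$ clauses satisfies*

$$\Gamma^t(L_{d,D}(P))\ne\emptyset$$

*for all positive integers $d,D,t$ with $d\le D\le n/C$ and $t\le n/C^d$.*

**Proof:** Assume that (A1) holds with $r=\lfloor\gamma n\rfloor$. For each of the $k+1$ sets $T\subseteq V_j$ with $|T|\ge k-1$, consider the function that equals 2 if an odd number of the literals of clause $j$ on $T$ are true, and 0 otherwise. It has the form $1\pm\chi_T$. Let $\mu_j$ be the average of these functions. Since $k\ge4$, (A2) holds with $Q=k+1$.

If no literal is true, then $\mu_j=0$. If an odd number of literals are true, then $T=V_j$ contributes to $\mu_j$. If a positive even number are true, then omitting one true literal gives a set $T$ that contributes. So $\mu_j$ vanishes exactly where the clause is violated. Hence (A3) holds, and the inequalities of $P$ are locally valid.

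For $C$ large enough we have $D\le R/8$ and $tC_0^d\le r$. Lemma 2.4 gives $K_d\subseteq L_{d,D}(P)$, and Theorem 3.4 completes the proof. □

When $\Delta>2^k\ln2$, the expected number of satisfying assignments tends to zero. For such $\Delta$ and each fixed $d$, Theorem 3.5 and Proposition 1.1 show that the number of rounds needed to reach the empty set is $\Theta(n)$ with high probability. For $d\le\varepsilon\log n/\log C$, where $0<\varepsilon<1$, it is at least $n^{1-\varepsilon}$.

Although one round detects that a system of parity equations is inconsistent, many rounds reveal almost nothing about the number of equations that can be satisfied.

**Theorem 3.6** *For each $\varepsilon>0$ there are constants $\Delta$ and $C$ such that the following holds with probability tending to 1. Take $\lfloor\Delta n\rfloor$ independent uniform three-variable equations modulo 2, and let $f\in\mathcal A_3$ be the fraction of them that are satisfied. Then $f\le\frac12+\varepsilon$ on $\{0,1\}^n$. However, whenever $3\le d\le D\le n/C$ and $1\le t\le n/C^d$, some $y\in\Gamma^t(L_{d,D}([0,1]^n))$ has $y(f)\ge1-\varepsilon$.*

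**Proof:** We may assume that $\varepsilon$ is rational and less than $\frac12$. For large $\Delta$, the first assertion follows from Hoeffding's inequality and a union bound over the $2^n$ assignments.

Write equation $j$ as $\chi_{V_j}=b_j$, and put $\mu_j=1+(1-2\varepsilon)b_j\chi_{V_j}$. Conditions (A2) and (A3) hold, with $Q$ depending on $\varepsilon$. In each of the systems averaged in the proof of Lemma 2.3, the set $V_j$ is represented by $\{j\}$. Hence $\Phi(\chi_{V_j})=(1-2\varepsilon)b_j$, and $\Phi(f)=1-\varepsilon$. Lemma 2.4 and Theorem 3.4 apply as before. □

If each equation is replaced by its four clauses, the fraction of satisfied clauses is $\frac34+\frac14f$. The integrality ratio for maximum 3-satisfiability therefore comes arbitrarily close to $8/7$. A random assignment shows that, for points whose objective value is at most 1, the ratios 2 and $8/7$ cannot be exceeded.

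To transfer these results to other problems, we extend Lemma 3.5 of Cook and Dash (2001) to non-linear maps. Let $F:\{0,1\}^n\to\{0,1\}^N$ be a map each of whose coordinates depends on at most $c$ variables. For $y\in\mathcal M_{cd}$ define $F_*y\in\mathcal M_d$, in the $N$ new variables, by $(F_*y)(f)=y(f\circ F)$.

**Lemma 3.7** *If $K\subseteq\mathcal M_{cd}$ and $\tilde K\subseteq\mathcal M_d$ are convex and $F_*(K)\subseteq\tilde K$, then $F_*(\Gamma^t(K))\subseteq\Gamma^t(\tilde K)$ for all $t$.*

**Proof:** It suffices to treat $t=1$. Composition with $F$ multiplies degrees by at most $c$, and it preserves products and integrality. This takes care of the split closure, and of condition (i) for the extension $F_*z$. If $\tau$ assigns at most $d$ of the new variables, then $1_\tau\circ F$ is a sum of indicators of assignments to at most $cd$ old variables. This gives condition (ii). □

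## 4 The traveling salesman problem

Let $H_N$ be the subtour polytope of the complete graph on $N$ cities. Writing $\delta(W)$ for the set of edges with exactly one end in $W$, it is given by $0\le x_e\le1$ for all edges, $x(\delta(\{v\}))=2$ for all cities, and $x(\delta(W))\ge2$ for all non-empty proper sets $W$ of cities.

Cook and Dash showed that their operator needs linearly many rounds to reach the integer hull of $H_N$. We show that, for fixed $d$, the operator $\Gamma$ needs linearly many rounds even to approximate the length of a shortest tour within a certain constant factor. Constant ratios for semi-definite formulations of sub-exponential size, without rounding, were obtained by Pelleriti and Pokutta (2026). We use the textbook reduction from satisfiability to Hamiltonian circuits (see Sipser (1997)).

**Theorem 4.1** *There are constants $\varepsilon>0$ and $C$ such that, for infinitely many $N$, some instance with $N$ cities and edge lengths 1 and 2 has the following properties. Every tour has length at least $(1+\varepsilon)N$. Whenever $1\le d\le D\le N/C$ and $1\le t\le N/C^d$, the set $\Gamma^t(L_{d,D}(H_N))$ contains a point of length $N$.*

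**Proof:** Take $k=4$, and let $o_i$ be the number of occurrences of variable $i$ in a random formula with $m=\lfloor\Delta n\rfloor$ clauses. For a large constant $\Delta$, every assignment violates at least $m/32$ clauses with high probability. The expectation of $\sum_io_i^2$ is $O(n)$. By Markov's inequality, for all large $n$ we can fix a formula that satisfies (A1) with $r=\lfloor\gamma n\rfloor$, has the preceding property, and has $\sum_io_i^2\le c_1n$ for a constant $c_1$. We use the functions $\mu_j$ from Theorem 3.5.

Build a digraph with vertices $s_1,\dots,s_n$, where $s_{n+1}=s_1$, and a vertex for each clause. For variable $i$ add a path $v_0,v_1,\dots,v_{3o_i+2}$ with arcs in both directions. Add arcs from $s_i$ to both ends of this path, and from both ends to $s_{i+1}$. The vertices $v_1,v_4,\dots,v_{3o_i+1}$ are *separators*. Each pair of vertices between consecutive separators is a *slot*, and the slots correspond to the occurrences of the variable. For a positive occurrence, add arcs from the left vertex of the slot to the clause vertex and from the clause vertex to the right vertex. For a negative occurrence, exchange left and right.

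Replace each vertex $v$ by three cities $v^-,v^0,v^+$. Give length 1 to the edges $v^-v^0$ and $v^0v^+$, and to the edge $v^+w^-$ for each arc $vw$. All other edges have length 2. The number $N$ of cities is $\Theta(n)$.

*The tours.* Consider a tour with $h$ edges of length 2. Call a vertex *faulty* if one of its three cities meets such an edge. Say that an arc is *used* if its edge is in the tour. A non-faulty vertex has exactly one used arc entering and one leaving. Two non-faulty vertices cannot be joined by used arcs in both directions, since this would give a subtour on six cities.

Call a variable *clean* if its path has no faulty vertex. Each separator of a clean variable is traversed either rightwards or leftwards. If two consecutive separators both pointed into the slot between them, both vertices of the slot would have to leave for the clause vertex, and only one of them has such an arc. Symmetrically, they cannot both point away from the slot. So all the separators agree. Set a clean variable to 1 if they point right and to 0 if they point left, and set the other variables arbitrarily.

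Suppose that a clause vertex is not faulty and that all its variables are clean. It is entered from one of its slots. The corresponding literal is true, since otherwise the tail of the entering arc would leave for the adjacent separator. There are at most $2h$ faulty vertices, and hence at most $2h$ unclean variables. By the Cauchy-Schwarz inequality these variables have at most $\sqrt{2hc_1n}$ occurrences. Thus

$$m/32\le2h+\sqrt{2hc_1n},$$

which gives $h\ge\varepsilon N$ for a constant $\varepsilon>0$. The tour has length $N+h$.

*The fractional point.* Given $x\in\{0,1\}^n$, go from $s_i$ to $s_{i+1}$ along the path of variable $i$, rightwards if $x_i=1$ and leftwards otherwise. Make a detour through a clause vertex whenever this variable supplies the first true literal of that clause. Let $\Pi_i(x)$ be the corresponding path from the city $s_i^0$ to the city $s_{i+1}^0$. These paths are edge-disjoint. Let $F(x)$ be the incidence vector of their union together with all the edges $v^-v^0$ and $v^0v^+$. Each coordinate of $F$ depends on at most four variables.

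We check that each inequality of $H_N$ becomes locally valid when composed with $F$. This is clear for the bounds. The degree of a city depends on the variables of at most one clause or on a single variable, and it equals 2 unless the city belongs to a violated clause. This covers both directions of the degree equations.

For a set $W$ of cities, we find a set $I$ of at most four variables such that the paths $\Pi_i(x)$, $i\in I$, contain two edges of $\delta(W)$ whenever the clauses meeting $I$ are satisfied.

- If $W$ contains some but not all of the cities $s_i^0$, take two indices $i$ for which $W$ separates $s_i^0$ from $s_{i+1}^0$.
- Otherwise we may assume, after complementing, that $W$ contains none of these cities. Pick a city in $W$. If it belongs to a clause vertex, let $I$ be the scope of that clause. If not, it lies on a path $\Pi_i(x)$ with $i$ independent of $x$, and we let $I=\{i\}$. In both cases one of the paths enters and leaves $W$.

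Let $E_I$ be the set of edges that lie on $\Pi_i(x)$ for some $i\in I$ and some $x$. The function

$$\sum_{e\in\delta(W)\cap E_I}F_e(x)-2$$

depends only on $I$ and the scopes that meet $I$. These contain $O(\sqrt r)$ variables, which is at most $R/8$ for large $n$. The function is non-negative when the corresponding clauses are satisfied. The remaining terms $F_e(x)$ of the cut are non-negative functions of at most four variables. So the subtour inequality is locally valid.

For $C$ large enough we have $4D\le R/8$ and $tC_0^{4d}\le r$. Lemma 2.4 gives $F_*(K_{4d})\subseteq L_{d,D}(H_N)$. By Theorem 3.4 and Lemma 3.7, the point $F_*\Phi$ lies in $\Gamma^t(L_{d,D}(H_N))$. It vanishes on the edges of length 2 and satisfies the degree equations, so its length is $N$. □
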